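\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BA}{\mathcal{BA}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{On the Exact Minimax Excess Risk of Neural Network Classifiers\\ over the Barron Approximation Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural networks are natural classifiers when the regression function lies in the Barron approximation space, since they approximate its members at a dimension-free rate. For regression functions that belong locally to this space and satisfy the margin condition with exponent $\alpha$, Ko, Suh and Huo obtained the excess risk rate $n^{-\frac{1+\alpha}{3(2+\alpha)}}$, up to a logarithm, and stated that it is optimal. We show that the minimax rate is faster. It equals $(\log n/n)^{\frac{1+\alpha}{4+\alpha}}$ in every dimension $d\geq2$ and $n^{-\frac{2(1+\alpha)}{7+2\alpha}}$ in dimension one, with upper and lower bounds that match up to constants. These rates are attained by minimizing the logistic loss over fixed-depth ReLU networks with a shrinking output range, and they can be attained without knowing $\alpha$. To prove that the logarithm is necessary, we construct uniformly bounded shallow networks with $m$ neurons and controlled weights that shatter a constant multiple of $m\log m$ points in the plane with a constant margin.
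\end{abstract}

\section{Introduction}

Barron \cite{Bar93} showed that networks with one hidden layer of $m$ neurons approximate a large class of functions with error of order $m^{-1/2}$ in any dimension. Farag\'o and Lugosi \cite{FL93} used this to obtain a dimension-free rate for classification. Later work \cite{MT99,Tsy04,AT07} showed that classification rates improve under a margin condition, which limits the probability that the regression function is close to $1/2$.

Ko, Suh and Huo \cite{KSH23} combined these two themes. They assumed that the regression function lies locally in the Barron approximation space of \cite{CPV23}, which consists of the functions that shallow networks with bounded weights approximate uniformly at the rate $m^{-1/2}$. Their main result \cite[Theorem 4.6]{KSH23} bounds the excess risk of a ReLU network trained with the logistic loss by a multiple of
\begin{align}\label{old}
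n^{-\frac{1+\alpha}{3(2+\alpha)}}(\log n)^{\frac{1+\alpha}{2+\alpha}},
\end{align}
where $\alpha$ is the margin exponent. They also state a lower bound with the same power of $n$, according to which no rate faster than $n^{-1/3}$ is possible.

This paper determines the minimax risk of their model up to constant factors. It is of order $\epsilon_n^{1+\alpha}$, where
\begin{align}\label{eps}
\epsilon_n:=\begin{cases}(\log n/n)^{1/(4+\alpha)},& d\geq2,\\ n^{-2/(7+2\alpha)},& d=1.\end{cases}
\end{align}
This improves \eqref{old} by a power of $n$ for every $\alpha\geq0$. For $d\geq2$ the exponent runs from $1/4$ to $1$, and it exceeds $1/2$ once $\alpha>2$. In particular, the lower bound of \cite{KSH23} is incorrect for the classes on which a uniform upper bound can hold; Remark \ref{rem:error} locates the error. Table \ref{tab} lists the closest results.

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.6}
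\caption{Related rates. $M(\alpha)$: margin condition. $E(\rho)$: sup-norm entropy $O(\epsilon^{-\rho})$. $BA$: local Barron approximation condition.}\label{tab}
\begin{tabular}{|c||c|c|c|c|}
\hline
Paper&Classifier class&Loss&Assumptions&Convergence rate\\ \hline
\cite{FL93}&Shallow networks&$0$-$1$&Barron class&$n^{-1/4}$, up to logarithms\\
\cite{AT07}&Finite net&$0$-$1$&$M(\alpha)$, $E(\rho)$&$n^{-\frac{1+\alpha}{2+\alpha+\rho}}$\\
\cite{KSH23}&ReLU networks&logistic&$M(\alpha)$, $BA$&$n^{-\frac{1+\alpha}{3(2+\alpha)}}$, up to logarithms\\ \hline
This paper&ReLU networks&logistic&$M(\alpha)$, $BA$, $d\geq2$&$(\log n/n)^{\frac{1+\alpha}{4+\alpha}}$, exact\\
This paper&ReLU networks&logistic&$M(\alpha)$, $BA$, $d=1$&$n^{-\frac{2(1+\alpha)}{7+2\alpha}}$, exact\\ \hline
\end{tabular}
\end{table}

\subsection{Main Contributions}
\begin{itemize}
\item We prove that logistic loss minimization attains the rate $\epsilon_n^{1+\alpha}$ (Theorem \ref{thm:upper}). For $d\geq2$ we use the network class of \cite{KSH23} with two changes: the number of parameters is $W\asymp\epsilon_n^{-2}$, and the outputs are bounded by $W^{-1/2}$ in place of a large constant. The regression function need not be bounded away from $0$ and $1$. A data-driven version attains the same rate for every $\alpha$.
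\item We prove a shattering theorem for shallow networks in the plane (Theorem \ref{thm:shatter}). With $m$ neurons it realizes all sign patterns on $cm\log m$ points, with a constant margin, bounded supremum norm and outer weights at most $\sqrt m$. This is the main technical step.
\item We deduce a matching minimax lower bound in every dimension and for every $\alpha$ (Theorem \ref{thm:lower}). Thus no classifier can avoid the logarithm in \eqref{eps}.
\end{itemize}

\subsection{Organization}
Section \ref{sec:back} fixes notation and states the tools we use. Section \ref{sec:review} discusses earlier work. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\section{Background}\label{sec:back}

\subsection{Basic setup}
We observe $n\geq3$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\R^d\times\{0,1\}$ with law $P$. We write $P_X$ for the law of $X$, and $Ph$ and $P_nh$ for the mean and the sample mean of a function $h$. Put
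\[
\eta(x):=P(Y=1\mid X=x),\qquad \xi:=2\eta-1.
\]
A real function $f$ defines the plug-in classifier $p_f:=\mathbf 1_{\{f\geq0\}}$, and $p_\xi$ is the Bayes classifier. The excess risk of a classifier $p$ is
\[
\Ex(p):=P(p(X)\neq Y)-P(p_\xi(X)\neq Y)=\int|\xi|\,\mathbf 1_{\{p\neq p_\xi\}}\,dP_X ,
\]
and we abbreviate $\Ex(p_f)$ to $\Ex(f)$. For a classifier that depends on the sample, this is a random variable. We write $[k]:=\{1,\dots,k\}$ and set $\sgn0:=0$. The letter $K$ denotes constants that may change from line to line.

\subsection{Surrogate loss and excess risks}
Let $\phi(t):=\log(1+e^{-t})$ and $\phi\bullet f(x,y):=\phi((2y-1)f(x))$. The conditional $\phi$-risk of a score $t$ at $x$ is
\begin{align}\label{cond}
\Phi_x(t):=\eta(x)\phi(t)+(1-\eta(x))\phi(-t)=\log\bigl(2\cosh(t/2)\bigr)-\xi(x)t/2 .
\end{align}
For $0<T\leq1$, let $f_T^*(x)$ be the minimizer of $\Phi_x$ over $[-T,T]$. For $g$ with values in $[-1,1]$, define the \emph{truncated excess $\phi$-risk} $\Delta_T(g)$ by
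\[
\zeta_{T,g}:=\phi\bullet(Tg)-\phi\bullet f^*_T,\qquad \Delta_T(g):=P\zeta_{T,g}\geq0 .
\]

\subsection{Concepts from empirical risk minimization theory}
Let $\G$ be a class of functions with values in $[-1,1]$. We denote by $\mathcal H_n(\G)$ the least $H$ such that, for any points $x_1,\dots,x_{2n}$, the set $\{(g(x_i))_{i\leq 2n}:g\in\G\}$ has a $1/n$-net in $([-1,1]^{2n},\norm{\cdot}_\infty)$ with at most $e^H$ elements.

Points $x_1,\dots,x_N$ are \emph{$t$-shattered} by $\G$ if there are levels $y_1,\dots,y_N$ such that, for each $\tau\in\{\pm1\}^N$, some $g\in\G$ satisfies $\tau_i(g(x_i)-y_i)\geq t$ for all $i$. The largest such $N$ is $\mathrm{fat}_t(\G)$. Apart from textbook inequalities, we use the following results.
\begin{itemize}
\item[(F1)] \cite[Theorem 1]{MV03}. There are absolute constants $K,c>0$ such that, for every probability measure $\mu$ and $0<t<1$, the class $\G$ is covered by at most $(2/t)^{K\,\mathrm{fat}_{ct}(\G)}$ balls of radius $t$ in $L_2(\mu)$.
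\item[(F2)] Bonami's inequality \cite{Bon70}. If the $s_p$ are independent uniform signs and $q\geq2$, then $\bigl\|\sum_Ja_J\prod_{p\in J}s_p\bigr\|_q^2\leq\sum_J(q-1)^{|J|}a_J^2$.
\item[(F3)] A consequence of \cite[Theorem 8.3]{AB99}. For $s$ polynomials $p_i$ of degree at most $D\geq1$ in at most $W$ real variables, the vector $(\mathbf 1_{\{p_i>0\}})_{i\leq s}$ takes at most $2(2esD)^W$ values.
\item[(F4)] Let $0<\epsilon\leq1$. The unit ball of the H\"older space $C^{1/2}([0,1]^2)$ has a sup-norm $\epsilon$-net of size at most $\exp(K\epsilon^{-4})$ \cite{KT59}. The convex $1$-Lipschitz functions bounded by $1$ on a fixed compact interval have one of size at most $\exp(K\epsilon^{-1/2})$ \cite{Bro76}.
\end{itemize}

\subsection{Neural Network Class}
Let $\sigma(t):=\max\{t,0\}$. A network with $L$ hidden layers is a function $A_L\circ\sigma\circ\dots\circ\sigma\circ A_0:\R^d\to\R$, where the $A_l$ are affine maps and $\sigma$ acts on each coordinate. Networks are fully connected, so every entry of every $A_l$, including the biases, counts as a parameter. We call a network \emph{shallow} if $L=1$.

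\subsection{Barron approximation space}
\begin{definition}[\cite{CPV23,KSH23}]
Let $U\subset\R^d$ be bounded with nonempty interior, and let $C>0$. A function $f:U\to\R$ belongs to $\BA_C(U)$ if, for each $m\geq1$, some shallow network $g$ with $m$ neurons satisfies $\sup_U|f-g|\leq\sqrt d\,Cm^{-1/2}$ and has all its parameters bounded in absolute value by
\[
B(U,C):=\sqrt C\Bigl(5+\inf_{x_0\in U}\Bigl[\norm{x_0}_1+\sup_{v\neq0}\frac{\norm v_\infty}{\sup_{x\in U}|\langle v,x-x_0\rangle|}\Bigr]\Bigr).
\]
\end{definition}
We only use that $5\sqrt C\leq B(U,C)<\infty$.

\section{Review of existing works}\label{sec:review}

\subsection{Distributional assumptions}
The margin condition \cite{MT99,Tsy04}, in the form used in \cite{AT07,KSH23}, is
\begin{align}\label{margin}
P_X(0<|\eta-1/2|\leq t)\leq C_0t^\alpha\qquad\text{for all }t>0 .
\end{align}
It allows the set $\{\eta=1/2\}$ to have positive probability.

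A complexity assumption can be placed on the decision boundary or on $\eta$. Boundaries of Barron type are studied in \cite{CPV23,PV21,GP25}; that model differs from ours. Sharp entropy bounds and regression rates are known for norm balls of the Barron and variation spaces \cite{SX24,YZ23,MY26}. Their exponents depend on $d$, and they do not determine the complexity of the larger class $\BA_C(U)$.

\subsection{Results on ERM classifiers}
Audibert and Tsybakov \cite[Theorem 4.2]{AT07} state the rate $n^{-(1+\alpha)/(2+\alpha+\rho)}$ for $0$-$1$ loss minimization over a net, when $\eta$ lies in a class of sup-norm entropy $O(\epsilon^{-\rho})$. Rounding the weights shows that $\BA_C(U)$ has entropy $O(\epsilon^{-2}\log(1/\epsilon))$. Our exponent for $d\geq2$ is therefore the one their formula gives at $\rho=2$, and the use of uniform approximation together with \eqref{margin} is their idea. Their result does not cover surrogate losses or unknown $\alpha$. Their lower bounds are for H\"older classes, and leave open whether the exponent or the logarithm is needed for $\BA_C(U)$.

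Logarithmic factors do occur in lower bounds for the VC dimension. For example, shallow networks with $m$ neurons shatter $cm\log m$ points when $d\geq4$ \cite[Lemma 3.8]{DHP21}. A statement of that kind controls neither the weights nor the ratio of the margin to the supremum norm. We need both to place the networks in $\BA_C(U)$.

\subsection{Results on plug-in estimators}
The usual analysis of a surrogate loss bounds its excess risk and then applies a comparison inequality \cite{Zha04,BJM06}. This is the route to \eqref{old}. Results for networks under smoothness or compositional assumptions appear in \cite{KOK21,ZSZ23,ZSZ25}. Ko and Huo \cite{KH24} give sufficient conditions for networks to be minimax optimal up to logarithms; their conditions take the minimax exponent as given.

Zhang, Shi and Zhou \cite{ZSZ23,ZSZ25} point out that the logistic loss learns more about $\eta$ than classification requires. Our shrinking range addresses this: the target $f_T^*$ equals $T\sgn\xi$ outside the set $\{0<|\xi|\leq T\}$. A related observation, that strong regularization makes a smooth loss act like a linear one, appears in \cite{vRMW15}.

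\section{Main Results}\label{sec:main}

\begin{assumption}[Assumptions on Estimating Function Class]\label{ass:class}
Fix a depth $L\geq4$, and let $T_j:=2^{-j}$ for $j\geq0$. For $d\geq2$, the class $\G_j$ consists of the zero function and all networks $\R^d\to[-1,1]$ with $L$ hidden layers and at most $4^j$ parameters. Their weights are unrestricted. For $d=1$, $\G_j$ is the finite family of networks $\R\to[-1,1]$ with $L$ hidden layers defined in Section \ref{sec:sieve}. The logistic loss is minimized over the rescaled class $T_j\G_j$.
\end{assumption}

\begin{assumption}[Assumptions on Distribution]\label{ass:dist}
Fix $\alpha\geq0$, $C_0>0$, $C\geq1$, a compact set $\Omega\subset\R^d$ with nonempty interior, and bounded open sets $U_1,\dots,U_M$ that cover $\Omega$. The class $\Sigma$ consists of all $P$ such that
\begin{itemize}
\item $P_X(\Omega)=1$ and \eqref{margin} holds;
\item some version $\eta:\bigcup_iU_i\to[0,1]$ of the regression function satisfies $\eta|_{U_i}\in\BA_C(U_i)$ for all $i$.
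\end{itemize}
\end{assumption}

This is Assumption 4.2 of \cite{KSH23}, without the requirement that $\eta$ stay away from $0$ and $1$, and with the constant $C$ and the cover made explicit. A uniform rate, including \eqref{old}, is meaningful only with such data fixed. If $C$ were free, for instance, $\eta$ could take arbitrary values in $[1/4,3/4]$ on arbitrarily large finite sets, and the minimax risk would not tend to zero.

\subsection{Approximate excess risk bound}
The first result controls the truncated excess $\phi$-risk, with constants that do not depend on $T$.

\begin{theorem}\label{thm:dev}
Let $\G$ be a class of continuous functions $\R^d\to[-1,1]$, and let $0<T\leq1$ and $t>0$. For any $P$, with probability at least $1-e^{-t}$,
\[
|P_n\zeta_{T,g}-\Delta_T(g)|\leq\frac12\Delta_T(g)+\frac{108(\mathcal H_n(\G)+2+t)}{n}\qquad\text{for all }g\in\G .
\]
\end{theorem}

The next lemma replaces the usual comparison inequality by one that is linear in the surrogate risk.

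\begin{lemma}\label{lem:comp}
Suppose that \eqref{margin} holds, $0<T\leq1$, and $g$ takes values in $[-1,1]$.
\begin{itemize}
\item[(a)] $\Ex(g)\leq C_0T^{1+\alpha}+3\Delta_T(g)/T$.
\item[(b)] If $\epsilon\geq T$ and $g=\sgn\xi$ almost surely outside $\{0<|\xi|\leq\epsilon\}$, then $\Delta_T(g)\leq2C_0T\epsilon^{1+\alpha}$.
\end{itemize}
\end{lemma}

\subsection{Approximation of the Barron Approximation Space}
Put $H_j:=4^j\log n$ if $d\geq2$, and $H_j:=2^{3j/2}+\log n$ if $d=1$. Let $J:=\lfloor\log_4n\rfloor$.

\begin{proposition}\label{prop:sieve}
The classes $\G_j$ increase with $j$. There are constants $K_1,K_2\geq1$, independent of $n$, $\alpha$ and $C_0$, such that:
\begin{itemize}
\item[(a)] $\mathcal H_n(\G_j)\leq K_1H_j$ for $0\leq j\leq J$. For $d\geq2$, $K_1$ depends only on $L$.
\item[(b)] For every $P\in\Sigma$ and $j\geq0$, some $g_j\in\G_j$ equals $\sgn\xi$ on $\Omega\setminus\{0<|\xi|\leq K_2T_j\}$.
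\end{itemize}
\end{proposition}

\subsection{Classification Error Bounds}
Define the tolerance and the optimization gap at level $j$ by
\[
\pi_j:=108(K_1+4)\frac{H_j}n,\qquad
\widehat\Delta_j(g):=P_n\,\phi\bullet(T_jg)-\inf_{h\in\G_j}P_n\,\phi\bullet(T_jh).
\]
Call $g$ \emph{admissible at level $j\leq J$} if $g\in\G_j$ and $\widehat\Delta_i(g)<4\pi_i$ for all $j\leq i\leq J$. Level $J$ always has an admissible function. These conditions are open for locally uniform convergence, so the estimators below can be chosen measurably from countable dense subsets of the $\G_j$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:class} and \ref{ass:dist}, let $\widehat g_n$ be either of the following.
\begin{itemize}
\item[(i)] An element of $\G_j$ with $\widehat\Delta_j(\widehat g_n)<4\pi_j$, where $\epsilon_n/2<T_j\leq\epsilon_n$. In particular, $T_j\widehat g_n$ may be any minimizer of the empirical logistic risk over $T_j\G_j$.
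\item[(ii)] A function that is admissible at the smallest level at which one exists.
\end{itemize}
Then there is a constant $K$, independent of $n$, such that
\[
\sup_{P\in\Sigma}E\,\Ex(\widehat g_n)\leq K\epsilon_n^{1+\alpha}.
\]
\end{theorem}

Rule (ii) is a variant of Lepski's method \cite{Lep90}. It does not use $\alpha$ or $C_0$. For $d\geq2$ it does not use $C$, $\Omega$ or the cover either.

\subsection{Minimax Lower Bound}
The lower bound rests on the following property of shallow networks.

\begin{theorem}\label{thm:shatter}
Let $d\in\{1,2\}$ and let $R\geq1$ be an integer. There is $c=c(R)\in(0,1]$ such that, for all sufficiently large $m$, there are points $x_0,x_1,\dots,x_N\in[-1,1]^d$ with
\[
N\geq cm\log m\quad(d=2),\qquad N\geq cm^{3/4}\quad(d=1)
\]
and the following property. For every $\tau\in\{\pm1\}^N$ there is a network $f_\tau(x)=\sum_{l=1}^ma_l\sigma(\langle w_l,x\rangle+b_l)$ with $|a_l|\leq\sqrt m$, $\norm{w_l}_\infty\leq1$ and $|b_l|\leq1$, such that
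\[
\sup_{[-R,R]^d}|f_\tau|\leq1,\qquad f_\tau(x_0)=0,\qquad \tau_if_\tau(x_i)\geq c\quad(1\leq i\leq N).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass:dist}, there is $c'>0$ such that, for all sufficiently large $n$,
\[
\inf_{\widehat p_n}\sup_{P\in\Sigma}E\,\Ex(\widehat p_n)\geq c'\epsilon_n^{1+\alpha},
\]
where the infimum is over all classifiers based on the sample. The bound remains valid if the supremum is restricted to $1/4\leq\eta\leq3/4$.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} together show that the minimax excess risk is of exact order $\epsilon_n^{1+\alpha}$.

\begin{remark}\label{rem:error}
Theorem \ref{thm:upper} contradicts the rate in \cite[Theorem 4.7]{KSH23}. In the notation of that paper, the lower bound contains the factor $1-q^{-r}\sqrt{nw}$, with $r=2d/(2+\alpha)$, $w\asymp q^{-\alpha r-d}$ and $q\asymp n^{1/(6d)}$. These choices give $q^{-r}\sqrt{nw}\asymp n^{1/4}$, so the factor is negative for large $n$.
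\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:dev}}
We use symmetrization with a quadratic offset, as in \cite{LRS15}. Write $\zeta=\zeta_{T,g}$. On $[-1,1]$ we have $\Phi_x''\geq1/6$. Since $f^*_T(x)$ minimizes $\Phi_x$ over $[-T,T]$, it follows that $\Phi_x(t)-\Phi_x(f_T^*(x))\geq(t-f_T^*(x))^2/12$ for $|t|\leq T$. As $\phi$ is $1$-Lipschitz,
\[
|\zeta|\leq2,\qquad P\zeta^2\leq12P\zeta .
\]
Put $u:=\pm2\zeta-\zeta^2/24$ and $\theta:=1/216$. Then $|u|\leq3|\zeta|$, and
\[
\pm2(P-P_n)\zeta-P\zeta\leq(P-P_n)u-\tfrac1{24}(P+P_n)\zeta^2\leq(P-P_n)u-\theta(P+P_n)u^2 .
\]
Take an independent copy $(X_i',Y_i')$ of the sample and let $D_i:=u(X_i',Y_i')-u(X_i,Y_i)$. The right-hand side is at most the conditional expectation of $n^{-1}\sum_i(D_i-\theta D_i^2/2)$ given the original sample. Let $Z:=\sup_g\{2|(P-P_n)\zeta|-P\zeta\}$. By Jensen's inequality and symmetry,
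\[
Ee^{\theta nZ}\leq E\sup_{g,\pm}\exp\sum_{i=1}^n\bigl(s_i\theta D_i-\theta^2D_i^2/2\bigr),
\]
where the $s_i$ are independent uniform signs.

Condition on both samples, and replace the values of $g$ by the nearest point of a $1/n$-net. Each $D_i$ changes by at most $6/n$ and stays in $[-12,12]$, so the exponent changes by less than $1$. For a fixed net point and a fixed choice of $\pm$, the expectation over the $s_i$ is at most $1$, because $\cosh x\leq e^{x^2/2}$. Hence $Ee^{\theta nZ}\leq2e^{\mathcal H_n(\G)+1}$. Markov's inequality gives $Z\leq216(\mathcal H_n(\G)+2+t)/n$ with probability at least $1-e^{-t}$. \qed

\subsection{Proof of Lemma \ref{lem:comp}}
By \eqref{margin}, $P_X(0<|\xi|\leq t)\leq C_0t^\alpha$.

(a) The set $\{|\xi|\leq T\}$ contributes at most $C_0T^{1+\alpha}$ to $\Ex(g)$. Suppose that $|\xi(x)|>T$ and $p_g(x)\neq p_\xi(x)$. Then $\xi(x)g(x)\leq0$, so $\Phi_x(Tg(x))\geq\log2$ by \eqref{cond}. On the other hand,
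\[
\Phi_x(f^*_T(x))\leq\Phi_x(T\sgn\xi(x))\leq\log2+T^2/8-|\xi(x)|T/2\leq\log2-|\xi(x)|T/3 .
\]
Integrating over such $x$ proves (a), since the integrand of $\Delta_T(g)$ is nonnegative everywhere.

(b) We have $\Phi_x'(t)=(\tanh(t/2)-\xi(x))/2$. Hence $f_T^*=T\sgn\xi$ wherever $\xi=0$ or $|\xi|>T$, and only the set $\{0<|\xi|\leq\epsilon\}$ contributes to $\Delta_T(g)$. On that set $|\Phi_x'|\leq\epsilon$ throughout $[-T,T]$, so the integrand is at most $2T\epsilon$. \qed

\subsection{Proof of Proposition \ref{prop:sieve}}\label{sec:sieve}
\textbf{Step 1: gluing.} Choose compact sets $\Omega_i\subset\Omega\cap U_i$ that cover $\Omega$. The compact sets $\Omega_i$ and $\Omega\setminus U_i$ are disjoint, and shallow networks are dense in $C(\Omega)$. So we can fix shallow networks $\chi_i$ with $\chi_i\geq1$ on $\Omega_i$ and $\chi_i\leq0$ on $\Omega\setminus U_i$. Given $\epsilon>0$ and shallow networks $h_1,\dots,h_M$ with $m$ neurons each, put
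\begin{align}\label{glue}
v:=\sum_{i=1}^M\Bigl[\sigma\bigl(\min\{\tfrac{h_i}\epsilon-1,\chi_i\}\bigr)-\sigma\bigl(\min\{-\tfrac{h_i}\epsilon-1,\chi_i\}\bigr)\Bigr],\qquad g:=\sigma(v+1)-\sigma(v-1)-1 .
\end{align}
Thus $g$ is $v$ clipped to $[-1,1]$. Since $\sigma(\min\{a,b\})=\sigma(\sigma(b)-\sigma(b-a))$, the function $g$ is a network with four hidden layers, of widths $Mm+O(1)$, $3M$, $2M$ and $2$. Adding identity layers of width $2$ gives depth $L$ and at most $K_3m$ parameters, for a constant $K_3$.

Suppose that $|h_i-\xi|\leq\epsilon$ on $U_i$ for all $i$, and let $x\in\Omega$. The terms of $v$ with $x\notin U_i$ vanish. If $\xi(x)=0$, so do the others, and $g(x)=0$. If $\xi(x)\geq3\epsilon$, every term is nonnegative and a term with $x\in\Omega_i$ is at least $1$, so $g(x)=1$. The case $\xi(x)\leq-3\epsilon$ is symmetric. Hence $g=\sgn\xi$ on $\Omega\setminus\{0<|\xi|\leq3\epsilon\}$.

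\textbf{Step 2: the case $d\geq2$.} If $4^j\geq K_3$, apply Step 1 with $m=\lfloor4^j/K_3\rfloor$ and $\epsilon=2\sqrt d\,Cm^{-1/2}\leq KT_j$. For the finitely many other $j$, take $g_j=0$ and enlarge $K_2$ so that $K_2T_j\geq1$. This proves (b).

For (a) we count layer by layer, as in \cite{BHLM19}. Let $W=4^j\leq n$. Fix $2n$ inputs and one of the at most $W^L$ architectures. Once the on/off states of all earlier neurons at these inputs are fixed, the preactivations of the next layer are at most $2nW$ polynomials in the parameters, of degree at most $L+1$. At the output we compare $2n$ such polynomials with the thresholds $i/n$, $|i|\leq n$. Each of the $L+1$ stages involves at most $6n^2$ polynomials. By (F3), there are at most
\[
W^L\bigl[2(12e(L+1)n^2)^W\bigr]^{L+1}
\]
patterns in all. Two networks in $\G_j$ with the same pattern differ by at most $1/n$ at each input. This gives (a).

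\textbf{Step 3: the case $d=1$.} Let $I$ be a compact interval containing every $U_i$, and let $m=4^j$. Let $\mathcal S_j$ be the set of shallow networks with $m$ neurons and parameters bounded by $\max_iB(U_i,C)$. Splitting the outer weights by sign writes each of them as a difference of two convex functions that are $Km$-Lipschitz and bounded by $Km$ on $I$. By (F4), $\mathcal S_j$ has a $T_j$-net $\mathcal S_j'\subset\mathcal S_j$ on $I$ with
\[
\log|\mathcal S_j'|\leq K(m/T_j)^{1/2}=K2^{3j/2}.
\]
Starting from $\G_{-1}:=\{0\}$, define $\G_j$ by adding to $\G_{j-1}$ all networks \eqref{glue} with $h_i\in2\mathcal S_j'-1$ and $\epsilon=2(C+1)T_j$. Then $\log|\G_j|\leq K2^{3j/2}$, which gives (a), and Step 1 gives (b). \qed

\subsection{Proof of Theorem \ref{thm:upper}}
It suffices to treat large $n$. Apply Theorem \ref{thm:dev} with $t=2\log n$ at each level. With probability at least $1-1/n$,
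\begin{align}\label{good}
\tfrac12\Delta_{T_j}(g)-\pi_j\leq P_n\zeta_{T_j,g}\leq\tfrac32\Delta_{T_j}(g)+\pi_j\qquad(0\leq j\leq J,\ g\in\G_j).
\end{align}
The complementary event contributes at most $1/n\leq\epsilon_n^{1+\alpha}$ to the expected excess risk, so assume \eqref{good}.

Suppose that $j\leq J$, $g\in\G_j$ and $\widehat\Delta_j(g)<4\pi_j$. Comparing $g$ with the function $g_j$ of Proposition \ref{prop:sieve} gives $\Delta_{T_j}(g)\leq3\Delta_{T_j}(g_j)+12\pi_j$. The two parts of Lemma \ref{lem:comp} then give
\begin{align}\label{level}
\Ex(g)\leq K\bigl(T_j^{1+\alpha}+\pi_j/T_j\bigr).
\end{align}
If $T_j\asymp\epsilon_n$, then $j\leq J$ and $\pi_j\asymp\epsilon_n^{2+\alpha}$ by \eqref{eps}. This proves the bound for (i).

For (ii), let $j^*$ be the smallest $j\geq0$ with $3C_0K_2^{1+\alpha}T_j^{2+\alpha}\leq\pi_j$. The ratio $T_j^{2+\alpha}/\pi_j$ decreases by a factor of at least $4$ at each step and is of order one when $T_j\asymp\epsilon_n$. Hence $T_{j^*}\asymp\epsilon_n$. For $j^*\leq i\leq J$, \eqref{good} and Lemma \ref{lem:comp}(b) give
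\[
\widehat\Delta_i(g_{j^*})\leq\tfrac32\Delta_{T_i}(g_{j^*})+2\pi_i\leq3C_0T_i(K_2T_{j^*})^{1+\alpha}+2\pi_i\leq3\pi_i .
\]
So $g_{j^*}$ is admissible at level $j^*$, and the selected level is at most $j^*$. Therefore $\widehat g_n\in\G_{j^*}$ and $\widehat\Delta_{j^*}(\widehat g_n)<4\pi_{j^*}$. Now apply \eqref{level} with $j=j^*$. \qed

\subsection{Proof of Theorem \ref{thm:shatter}}
Suppose first that $d=1$. Take $N=\lfloor m^{3/4}/4\rfloor$, $x_0=-1$ and $x_i=(i-\frac12)/N$. Let $f_\tau$ be the sum of the tent functions with support $[(i-1)/N,i/N]$ and value $\tau_i$ at $x_i$. This uses $3N$ neurons with outer weights at most $4N$. Splitting each neuron into $\lceil4N/\sqrt m\rceil$ equal copies gives outer weights at most $\sqrt m$, and at most $3m/4+3N\leq m$ neurons for large $m$.

From now on $d=2$, and constants may depend on $R$. We build a random network that encodes $N_0$ random signs with about $N_0/\log N_0$ neurons. Step 1 does this within one strip, and Steps 2 and 3 superpose strips in many directions. Step 4 shows that the sum is unlikely to be large except on about $N_0$ small cells. Step 5 uses the pigeonhole principle to find many outcomes with uniformly bounded differences, and Step 6 extracts the shattered points.

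Let $k$ be a large integer, and set
\[
r=k^2,\quad \ell=k^3,\quad D=\lceil k^{1/4}\rceil,\quad S=D\ell,\quad N_0=k^2\ell^3,\qquad
q=56,\quad \kappa=\frac1{80000},\quad \lambda=\sqrt{\frac{\log k}{2qk}} .
\]
Our building block is the pulse
\[
\psi(y):=8\bigl[-\sigma(y+\tfrac14)+2\sigma(y+\tfrac18)-2\sigma(y-\tfrac18)+\sigma(y-\tfrac14)\bigr].
\]
It is odd and supported in $[-\frac14,\frac14]$. It satisfies $|\psi|\leq1$, $|\psi'|\leq8$ and $\int\psi^2=1/6$.

\medskip\noindent\textbf{Step 1: one strip.}
We choose lines at random with intensities given by Riesz products; the sampling is a Poisson version of Maurey's argument \cite{Pis81}. Let $s_p$ be independent uniform signs for $p$ in the grid $[k]\times[\ell]$, and put $s_p=0$ for the other $p\in[k]\times\Z$. Let $\Lambda$ be the set of discrete lines
\[
h=\{(j,a_hj+b_h):j\in[k]\},\qquad a_h\in[r],\quad b_h\in\{-\ell,\dots,\ell\}.
\]
Two distinct lines share at most one point. Every point lies on at most $r$ lines, and every grid point lies on exactly $r$. Put
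\[
w_h^\pm:=\prod_{p\in h}(1\pm\lambda s_p),
\]
so that $w_h^\pm>0$ and $Ew_h^\pm=1$. Given the signs, let $n_h^\pm$ be independent Poisson variables with means $w_h^\pm/(2\kappa\lambda^2r)$, and set $c_h:=\kappa\lambda(n_h^+-n_h^-)$. The pair $((s_p),(c_h))$ has the same law as its negative. Moreover,
\begin{align}\label{count}
E\sum_{h}(n_h^++n_h^-)=\frac{2\ell+1}{\kappa\lambda^2}\leq\frac{Kk\ell}{\log k}.
\end{align}

\begin{lemma}\label{lem:strip}
For large $k$ the following hold.
\begin{itemize}
\item[(a)] If $\theta\in[-1,1]^\Lambda$ has at most $r$ nonzero entries, then $\norm{\sum_h\theta_hc_h}_q\leq K$.
\item[(b)] Uniformly in $p\in[k]\times\Z$, we have $E(\sum_{h\ni p}c_h-s_p)^2\leq\kappa+o(1)$ as $k\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Z_t:=r^{-1}\sum_h\theta_h\bigl(\prod_{p\in h}(1+ts_p)-1\bigr)$. The products for two distinct lines have covariance $0$ or $t^2$, and each product has variance at most $e^{kt^2}$. Hence $EZ_t^2\leq t^2+e^{kt^2}/r$. By (F2),
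\begin{align}\label{Z}
\norm{Z_{\pm\lambda}}_q^2\leq EZ_{\sqrt q\lambda}^2\leq q\lambda^2+k^{-3/2}\leq2q\lambda^2 .
\end{align}
Given the signs, $\sum_h\theta_hc_h$ has mean $(Z_\lambda-Z_{-\lambda})/(2\lambda)$, whose $L_q$ norm is at most $\sqrt{2q}$. Its conditional variance is $\kappa V$, where
\[
V:=\frac1{2r}\sum_h\theta_h^2(w_h^++w_h^-).
\]
All cumulants of a Poisson variable equal its mean, and $|\kappa\lambda\theta_h|\leq1$. So all conditional cumulants of order at least two are bounded in absolute value by $V$. The centered conditional moment of the even order $q$ is therefore at most $K(1+V)^{q/2}$. Finally $EV\leq1$, and \eqref{Z} with $\theta_h^2$ in place of $\theta_h$ gives $\norm V_q\leq2$. This proves (a).

(b) Take $\theta_h=\mathbf 1_{\{p\in h\}}$. The expected conditional variance is at most $\kappa$. The conditional mean is
\[
\frac1r\sum_{h\ni p}\ \sum_{I\subset h,\ |I|\text{ odd}}\lambda^{|I|-1}\prod_{p'\in I}s_{p'} .
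\]
The terms with $I=\{p\}$ add up to $s_p$. Any other nonempty $I$ lies on at most one line through $p$. The remaining terms are thus orthogonal, and their sum has second moment at most $(1+\lambda^2)^k/(r\lambda^2)=o(1)$.
\end{proof}

Define the random network and its target by
\[
G(u,y):=\sum_hc_h\psi(y-a_hu-b_h),\qquad \overline G(j,y):=\sum_{i\in[\ell]}s_{(j,i)}\psi(y-i)\quad(j\in[k]).
\]
Then
\begin{align}\label{supp}
G(u,y)=0\qquad\text{if }|y|>r|u|+\ell+1 .
\end{align}
A given point lies in the support of at most one pulse of each slope. So Lemma \ref{lem:strip}(a) shows that, outside a fixed finite union of lines, none of them horizontal,
\begin{align}\label{Gq}
\norm{G(u,y)}_q+\norm{\partial_yG(u,y)}_q+r^{-1}\norm{\partial_uG(u,y)}_q\leq K .
\end{align}
For $j\in[k]$ we have $G(j,y)=\sum_{i\in\Z}\bigl(\sum_{h\ni(j,i)}c_h\bigr)\psi(y-i)$, and at most one $i$ contributes. Integrating \eqref{Gq} in $u$ gives $\norm{G(j+t/S,y)-G(j,y)}_2\leq Kr/S=o(1)$ for $|t|\leq1$. With Lemma \ref{lem:strip}(b), this yields for large $k$
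\begin{align}\label{Gclose}
E\bigl(G(j+t/S,y)-\overline G(j,y)\bigr)^2\leq2\kappa\qquad(j\in[k],\ |t|\leq1,\ y\in\R).
\end{align}
By symmetry, $G$, its derivatives and the difference in \eqref{Gclose} all have mean zero.

\medskip\noindent\textbf{Step 2: superposing the strips.}
For $(a,b)\in[\ell]\times[k\ell]$, let $(G_{a,b},\overline G_{a,b})$ be independent copies of $(G,\overline G)$. From now on $s$ denotes the vector of all $k\ell^2\cdot k\ell=N_0$ signs. Put
\[
F(u,z):=\ell^{-1/2}\sum_{a,b}G_{a,b}\bigl(u,\,z-S(au+b)\bigr).
\]
This is a sum of pulses of the form
\begin{align}\label{pulse}
\pm\kappa\lambda\ell^{-1/2}\psi\bigl(z-(Sa+a_h)u-Sb-b_h\bigr).
\end{align}
By \eqref{count}, their expected number, with multiplicity, is at most $K_4N_0/\log k$ for a constant $K_4$.

Let $\omega(t):=\max\{1-|t|,0\}$. Let $\mu$ be the law of the point $(j+t/S,\,Se+y)$, where $(j,e)$ is uniform on $[k]\times[2k\ell]$, $t$ has density $\omega$, $y$ is uniform on $[-4\ell,4\ell]$, and the three are independent. For large $k$ we have $D>8$, so the point determines $(j,e,t,y)$. At this point the second argument of $G_{a,b}$ is $S(e-aj-b)+y-at$. If $aj+b\neq e$, its absolute value is at least $S-5\ell>3\ell$, and the term vanishes by \eqref{supp}. At most $\ell$ pairs $(a,b)$ remain. On the support of $\mu$, define
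\[
\overline F_s(j+t/S,\,Se+y):=\ell^{-1/2}\sum_{(a,b):\,aj+b=e}\overline G_{a,b}(j,y-at).
\]
By independence and \eqref{Gclose}, $E\|F-\overline F_s\|^2_{L_2(\mu)}\leq2\kappa$. Two applications of Markov's inequality show that the event
\[
\mathcal A:=\Bigl\{\|F-\overline F_s\|_{L_2(\mu)}\leq\tfrac1{100},\ \text{and $F$ has at most $4K_4N_0/\log k$ pulses}\Bigr\}
\]
has probability at least $1/2$.

\medskip\noindent\textbf{Step 3: different signs give separated functions.}

\begin{lemma}\label{lem:riesz}
For every finitely supported real array $(\beta_{a,i})_{a,i\in\Z}$,
\[
\iint\Bigl(\sum_{a,i}\beta_{a,i}\psi(y-at-i)\Bigr)^2\omega(t)\,dt\,dy\geq\frac1{20}\sum_{a,i}\beta_{a,i}^2 .
\]
\end{lemma}

\begin{proof}
The primitive $\Psi(y):=\int_{-\infty}^y\psi$ is supported in $[-\frac14,\frac14]$, and $|\Psi|\leq1/8$. Its autocorrelation $\Gamma(x):=\int\Psi(y)\Psi(y+x)\,dy$ vanishes at nonzero integers. Also $\Gamma(0)\leq1/128$ and $\Gamma''(x)=-\int\psi(y)\psi(y+x)\,dy$.

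Consider the Gram matrix of the functions in the lemma. The entry for two indices with difference $(a,i)$ is $-\int\Gamma''(at+i)\omega(t)\,dt$. For $a=0$ this equals $\frac16\mathbf 1_{\{i=0\}}$. For $a\neq0$, two integrations by parts give
\[
-a^{-2}\bigl[\Gamma(i+a)-2\Gamma(i)+\Gamma(i-a)\bigr].
\]
The absolute values of the off-diagonal entries in a row thus sum to at most $4\Gamma(0)\sum_{a\neq0}a^{-2}\leq\pi^2/96$. Since $1/6-\pi^2/96>1/20$, the claim follows by diagonal dominance.
\end{proof}

Let $\rho$ denote the Hamming distance. Each sign enters $\overline F_s$ for exactly one pair $(j,e)$. For $|t|\leq1$, the corresponding pulse $\psi(y-at-i)$ is supported in $|y|\leq4\ell$. Applying Lemma \ref{lem:riesz} for each $(j,e)$, we get
\[
\|\overline F_s-\overline F_{s'}\|_{L_2(\mu)}^2\geq\frac1{2k^2\ell}\cdot\frac1{8\ell}\cdot\frac1\ell\cdot\frac{4\rho(s,s')}{20}=\frac{\rho(s,s')}{80N_0}.
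\]
Fix $g\in L_2(\mu)$. Any two outcomes in $\mathcal A\cap\{\norm{F-g}_{L_2(\mu)}\leq\frac1{100}\}$ have $\|\overline F_s-\overline F_{s'}\|_{L_2(\mu)}\leq\frac4{100}$, and hence $\rho(s,s')\leq N_0/4$. By Hoeffding's inequality, a Hamming ball of that radius has probability at most $e^{-N_0/8}$. Therefore
\begin{align}\label{smallball}
\Pr\Bigl(\mathcal A\cap\bigl\{\norm{F-g}_{L_2(\mu)}\leq\tfrac1{100}\bigr\}\Bigr)\leq e^{-N_0/8}\qquad\text{for every }g\in L_2(\mu).
\end{align}

\medskip\noindent\textbf{Step 4: few cells meet many strips.}
Let $\delta:=5R/D$, write $\norm x_{\mathbb T}$ for the distance from $x$ to $\Z$, and put
\[
v(u,y):=\ell^{-1}\#\{a\in[\ell]:\norm{y-au}_{\mathbb T}\leq\delta\}.
\]
For large $k$ we have $2/\ell\leq8\delta<1$. The next estimate follows from a form of Vinogradov's lemma on Diophantine approximation, whose proof we include.

\begin{lemma}\label{lem:vino}
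$\iint_{[0,1]^2}v^{14}\leq K\delta^2/\ell$.
\end{lemma}

\begin{proof}
Let $v^*(u):=\max_yv(u,y)$, and suppose that $v^*(u)\geq t\geq8\delta$. Then some interval $I$ of length $2\delta$ satisfies $au\in I+\Z$ for at least $t\ell\geq2$ values $a\in[\ell]$. Two of these values differ by an integer $p$ with $1\leq p\leq2/t$, and $\beta:=\norm{pu}_{\mathbb T}\leq2\delta$.

Suppose that $\beta>0$, and split $[\ell]$ into $p$ progressions with step $p$. Along each of them, $au$ moves modulo $1$ in one direction in steps of length $\beta$, over a total distance at most $\beta\ell/p$. It meets at most $\beta\ell/p+2$ integer translates of $I$, each at most $2\delta/\beta+1\leq4\delta/\beta$ times. Hence $t\ell\leq4\delta\ell+8p\delta/\beta$. As $t\geq8\delta$, this gives
\[
\norm{pu}_{\mathbb T}=\beta\leq\frac{16p\delta}{t\ell}\leq\frac{32\delta}{t^2\ell},
\]
which also holds if $\beta=0$.

A union bound over $p\leq2/t$ shows that $\{u\in[0,1]:v^*(u)\geq t\}$ has measure at most $128\delta/(t^3\ell)$. Integrating against $13t^{12}\,dt$ gives
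\[
\int_0^1(v^*)^{13}\leq(8\delta)^{13}+K\delta/\ell\leq K\delta/\ell ,
\]
because $\delta^{12}\leq(5R)^{12}/\ell$. Finally, $\int_0^1v(u,y)\,dy=2\delta$ for every $u$.
\end{proof}

Let $\mathcal R:=[-2Rk,2Rk]\times[-4RSk\ell,4RSk\ell]$, which contains the support of $\mu$. Tile $\mathcal R$ by closed cells $Q$ of width $1/(S\ell)$ and height $1$. By \eqref{supp}, the term $(a,b)$ of $F$ vanishes on $\mathcal R$ outside the strip $|z-S(au+b)|\leq4R\ell$. Let $\ell v_Q$ be the number of these strips that meet $Q$.

If the strip $(a,b)$ meets $Q$, then $|z-S(au+b)|\leq4R\ell+2\leq S\delta$ on all of $Q$. For each $a$ this can hold for at most one $b$. Thus $v_Q\leq v(u,z/S)\leq1$ for all $(u,z)\in Q$. By periodicity of $v$ and Lemma \ref{lem:vino},
\begin{align}\label{cells}
\sum_Qv_Q^{14}\leq S\ell\iint_{\mathcal R}v(u,z/S)^{14}\,du\,dz\leq S^2\ell\cdot32R^2k^2\ell\cdot\frac{K\delta^2}\ell\leq KN_0 ,
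\end{align}
where the last step uses $S\delta=5R\ell$.

Let $F_Q$ be the restriction of $F$ to $Q$, rescaled to a function on $[0,1]^2$. At almost every point, each of $F_Q$ and its two partial derivatives is $\ell^{-1/2}$ times a sum of at most $\ell v_Q$ independent centered variables. These variables have $L_q$ norm at most $K$ by \eqref{Gq}; for the derivative in $u$, we use $(r+Sa)/(S\ell)\leq2$. By the Marcinkiewicz--Zygmund inequality, each of the three quantities has $L_q$ norm at most $K\sqrt{v_Q}$. Fubini's theorem and Morrey's embedding $W^{1,q}([0,1]^2)\subset C^{1/2}([0,1]^2)$ now give
\begin{align}\label{holder}
EB_Q^{56}\leq Kv_Q^{28},\qquad\text{where }B_Q:=\norm{F_Q}_{C^{1/2}} .
\end{align}

\medskip\noindent\textbf{Step 5: the pigeonhole argument.}
This step follows the entropy method of discrepancy theory \cite{Bec81,Spe85}. Let $A\geq1$ be a constant, to be chosen below. For each integer $i\geq1$, use (F4) to fix a sup-norm $A$-net of size at most $\exp(Ki^4)$ for the ball of radius $iA$ in $C^{1/2}([0,1]^2)$.

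Give the cell $Q$ the label $0$ if $B_Q\leq A$. Otherwise give it the label $(i,g)$, where $i=\lceil B_Q/A\rceil$ and $g$ is the first element of the $i$th net within distance $A$ of $F_Q$. Two outcomes with the same label on $Q$ differ by at most $2A$ on $Q$.

The binary entropy of $p$ is at most $2\sqrt p$, and a label $(i,g)$ can be encoded with $Ki^4$ nats. By \eqref{holder}, the Shannon entropy of the label of $Q$ is therefore at most
\[
2\Pr(B_Q>A)^{1/2}+KE\bigl[(B_Q/A)^4\mathbf 1_{\{B_Q>A\}}\bigr]\leq KA^{-28}v_Q^{14},
\]
with $K$ independent of $A$. By subadditivity and \eqref{cells}, we can fix $A=A(R)$ so that the vector of all labels has entropy at most $N_0/64$.

By Markov's inequality, with probability at least $3/4$ this vector takes a value whose probability is at least $e^{-N_0/16}$. There are at most $e^{N_0/16}$ such values, and $\Pr(\mathcal A)\geq1/2$. So there is an event $\mathcal A'\subset\mathcal A$ of probability at least $\frac14e^{-N_0/16}$ on which all labels are constant.

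Let $\mathcal C$ be the set of functions $F$ that occur on $\mathcal A'$. Any two of them differ by at most $2A$ on $\mathcal R$. By \eqref{smallball}, at least $\frac14e^{N_0/16}$ balls of radius $1/100$ in $L_2(\mu)$ are needed to cover $\mathcal C$.

\medskip\noindent\textbf{Step 6: shattering and the size of the weights.}
Fix $F_0\in\mathcal C$, and apply (F1) with $t=1/(200A)$ to the class $(\mathcal C-F_0)/(2A)$ restricted to the support of $\mu$. For some $c_1=c_1(R)>0$, this class $c_1$-shatters points $x_1,\dots,x_N$ with $N\geq c_1N_0$. Let $F_\tau\in\mathcal C$ realize the pattern $\tau$, and put
\[
f_\tau:=\frac{F_\tau-F_{-\tau}}{2A}.
\]
The levels cancel, so $\tau_if_\tau(x_i)\geq2c_1$. Also $|f_\tau|\leq1$ on $\mathcal R$. By the definition of $\mathcal A$, the network $f_\tau$ has at most $m_k:=\lceil32K_4N_0/\log k\rceil$ neurons.

Now pass to the coordinates $x=(u/(2k),\,z/(4Sk\ell))$. Then $\mathcal R$ becomes $[-R,R]^2$, and the support of $\mu$ lies in $[0,1]^2$. By \eqref{supp}, every $F$ vanishes at $x_0:=(0,-1)$. In these coordinates, the inner weights and biases of the neurons in \eqref{pulse} are at most $4Sk\ell$ in absolute value. We move this factor to the outer weights by homogeneity of $\sigma$. The outer weights are then at most
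\[
16\kappa\lambda\ell^{-1/2}\cdot4Sk\ell\leq\lambda D\sqrt{N_0}\leq Kk^{-1/4}(\log k)\sqrt{m_k}\leq\sqrt{m_k}
\]
for large $k$. Given a large $m$, take the largest $k$ with $m_k\leq m$ and pad with zero neurons. Since $N_0=k^{11}$ and $m_{k+1}/m_k\to1$, we have $N_0\asymp m\log m$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Choose a cube $z_0+[-b,b]^d\subset\Omega$ with $b>0$. Let $d':=\min\{d,2\}$, and let $\Pi(x)$ consist of the first $d'$ coordinates of $(x-z_0)/b$. Choose an integer $R$ with $\Pi(U_i)\subset[-R,R]^{d'}$ for all $i$. Apply Theorem \ref{thm:shatter} in dimension $d'$, and choose preimages $\bar x_0,\dots,\bar x_N\in\Omega$ of its points.

By homogeneity, $f_\tau\circ\Pi$ is a shallow network with $m$ neurons, inner weights and biases at most $1$, and outer weights at most $K_5\sqrt m$, where $K_5\geq1$ depends only on $\Pi$. Put
\[
\gamma:=\frac1{4K_5\sqrt m},\qquad \eta_\tau:=\frac12+\gamma\,f_\tau\circ\Pi .
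\]
Then $1/4\leq\eta_\tau\leq3/4$ on each $U_i$, and all parameters of $\eta_\tau$ are bounded by $1\leq B(U_i,C)$. With $m'\geq m$ neurons, $\eta_\tau$ is represented exactly. With $m'<m$ neurons, the constant $1/2$ approximates it to within $\gamma\leq(m')^{-1/2}$. Hence $\eta_\tau\in\BA_C(U_i)$ for all $i$.

Let $\beta:=\min\{1,C_0\}(c\gamma)^\alpha$. Let $P_X$ put mass $\beta/N$ on each of $\bar x_1,\dots,\bar x_N$ and the remaining mass on $\bar x_0$. Let $P_\tau$ have this marginal and the regression function $\eta_\tau$. Then
\[
P_X(0<|\eta_\tau-\tfrac12|\leq t)\leq\beta\,\mathbf 1_{\{t\geq c\gamma\}}\leq C_0t^\alpha ,
\]
so $P_\tau\in\Sigma$. Bernoulli laws with parameters $p,p'\in[1/4,3/4]$ have Kullback--Leibler divergence at most $\frac{16}3(p-p')^2$. Hence $\mathrm{KL}(P_\tau^n\,\|\,P_{\tau'}^n)\leq22n\beta\gamma^2$ for all $\tau,\tau'$.

Let $\mathcal T\subset\{\pm1\}^N$ be a maximal set with pairwise Hamming distances greater than $N/4$. By Hoeffding's inequality, $|\mathcal T|\geq e^{N/8}$. Suppose that
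\begin{align}\label{fano}
N\geq20\qquad\text{and}\qquad n\beta\gamma^2\leq N/1000 .
\end{align}
By Fano's inequality, every estimator of $\tau\in\mathcal T$ errs, for some $\tau$, with probability at least $1-8(22n\beta\gamma^2+\log2)/N\geq1/2$.

A classifier $\widehat p_n$ defines signs $\widehat\tau_i:=2\widehat p_n(\bar x_i)-1$. If $\rho(\widehat\tau,\tau)\leq N/8$, then $\tau$ is the unique element of $\mathcal T$ nearest to $\widehat\tau$. So under some $P_\tau$, the classifier has more than $N/8$ wrong signs with probability at least $1/2$. Each wrong sign adds at least $2c\gamma\beta/N$ to the excess risk. Thus
\[
\sup_{P\in\Sigma}E\,\Ex(\widehat p_n)\geq c\gamma\beta/8\asymp m^{-(1+\alpha)/2}.
\]
Finally, $n\beta\gamma^2\leq nm^{-(2+\alpha)/2}$, while $N\geq cm\log m$ if $d\geq2$ and $N\geq cm^{3/4}$ if $d=1$. In both cases \eqref{fano} holds for large $n$ when $m=\lceil K\epsilon_n^{-2}\rceil$ with $K$ large enough. This gives the lower bound $c'\epsilon_n^{1+\alpha}$. \qed

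\section{Conclusion}
Over the Barron approximation space, the minimax excess risk under the margin condition is of order $(\log n/n)^{(1+\alpha)/(4+\alpha)}$ for all $d\geq2$. Fast rates are therefore possible in this model, and ReLU networks trained with the logistic loss attain them. In dimension one the bound on the weights limits the number of oscillations, which gives a faster rate with no logarithm.

Some questions remain open here. Our upper bound uses a shrinking output range, and we have not determined the best rate for the logistic loss with a fixed range. As in \cite{KSH23}, we analyze near-minimizers of the empirical risk and do not show that gradient descent finds them. The exponent is dimension-free, but we have not found the sharp dependence of the constants on $d$, nor the rate when $P_X$ must have a density bounded above and below.

\end{document}
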